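# The Dynamically Stable Infinite-Width Limits of Deep Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-width limit of a neural classifier is determined by the way its hyperparameters scale with width. For one hidden layer and one learning-rate exponent, Golikov gave a necessary condition for dynamical stability and listed 13 limit models. Later classifications allow depth but require bounded activations. We study nets with $H$ hidden layers and a separate exponent for each layer, and we bound neither logits nor activations. We give a necessary and sufficient stability condition, prove convergence for almost every training sequence, and show that there are exactly $(5H+31)2^H-23$ limit models. In $5H2^H$ of them a single gradient step overwrites one layer and hidden activations diverge, yet the classifier converges and keeps learning.

## 1 Introduction

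A wide network behaves as a kernel method under one scaling of its hyperparameters [3] and as a mean-field model under another [4]. Golikov [1] observed that a classifier needs only the signs of its logits, so the logits may vanish or diverge as long as their increments keep pace with them. For one hidden layer he showed that this *dynamical stability* confines the scaling to a band, and he derived 13 limit evolutions inside it. Deep nets were left as a research program [1, App. H].

Yang and Hu [5] then classified deep limits with bounded logits and activations. Haas et al. [8] allowed diverging logits under standard initialization, with activations still bounded. We remove both restrictions. Our contributions are as follows.

1. We characterize the dynamically stable scalings at every depth (Proposition 1).
2. We prove convergence to explicit limit models (Proposition 2). When logits diverge, the limit loss gradient is discontinuous, and we show that training generically avoids the discontinuity.
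3. We count the limit models exactly (Proposition 3). There are 49 for one hidden layer and 141 for two.
4. We identify stable limits with diverging hidden activations. They lie outside the class of [5], and at large depth they form the majority of all limit models.

## 2 Training a deep net with SGD

Inputs lie in $\mathbb R^{d_x}$ with $d_x\ge3$, and there are $H\ge1$ hidden layers of width $d$. We equip $\mathbb R^d$ with $\langle v,v'\rangle=d^{-1}\sum_r v_rv'_r$, take norms and adjoints accordingly, and write $(v\otimes z)z'=\langle z,z'\rangle v$. The forward and backward passes are

$$
\begin{gathered}
z_0=x,\qquad h_{l+1}=W_lz_l,\qquad z_l=\phi(h_l),\qquad F=h_{H+1}\in\mathbb R,\\
\delta_{H+1}=1,\qquad g_l=W_l^*\delta_{l+1},\qquad \delta_l=\phi'(h_l)\,g_l .
\end{gathered}\tag{1}
$$

Initial weights are independent. The entries of $W_0$ are $\mathcal N(0,1)$, those of $W_1,\dots,W_{H-1}$ are $\mathcal N(0,1/d)$, and $W_H=\langle a,\cdot\rangle$ with $a_r\sim\mathcal N(0,1)$.

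We assume that $\phi$ is convex and $C^1$ away from $0$, that $\phi(0)\ge0$, and that $\phi'(\pm\infty)=\alpha_\pm$ with $0<\alpha_-<\alpha_+<\infty$. At $0$ we use the right derivative. Examples are leaky ReLU and the leaky softplus of [1], with leak in $(0,1)$. Put $\bar\phi(t)=\max(\alpha_-t,\alpha_+t)$.

The logit is $f=d^\gamma F$. SGD on the cross-entropy loss, with samples $(x_k,y_k)$ and $y_k=\pm1$, reads

$$
W_l^{(k+1)}=W_l^{(k)}+\eta_l^{(k)}d^{u_l}\chi^{(k)}\,\delta_{l+1}^{(k)}(x_k)\otimes z_l^{(k)}(x_k),
\qquad \chi^{(k)}=\frac{y_k}{1+e^{y_kf^{(k)}(x_k)}} .\tag{2}
$$

A *scaling* is a vector $(\gamma,u_0,\dots,u_H)$. A *training sequence* consists of the samples and the prefactors $\eta_l^{(k)}>0$, none of which depend on $d$.

This is ordinary SGD in different coordinates. If the output weights have standard deviation $d^{q_\sigma}$ and layer $l$ has learning rate proportional to $d^{p_l}$, then

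$$
\gamma=1+q_\sigma,\qquad u_0=p_0+q_\sigma,\qquad u_l=p_l+q_\sigma+1\ \ (0<l<H),\qquad u_H=p_H-q_\sigma .
$$

The scalings classified in [1] are those with $H=1$ and $u_0=u_1=q_\sigma+\tilde q$. For leaky ReLU, homogeneity absorbs a power-law rescaling of any layer's initialization into $(\gamma,u_0,\dots,u_H)$, so all power-law scalings take the form (2).

The linear part of a logit increment is $\chi^{(k)}K^{(k)}(x,x_k)$, where

$$
K^{(k)}(x,x')=\sum_{l=0}^H\eta_l^{(k)}d^{\gamma+u_l}\langle z_l^{(k)}(x),z_l^{(k)}(x')\rangle\langle\delta_{l+1}^{(k)}(x),\delta_{l+1}^{(k)}(x')\rangle .
$$

As in [1], stability compares this kernel with the logits after a transient, which we take to be one step. The symbols $O,\Theta,o$ are meant in probability as $d\to\infty$, with $k$ fixed.

**Condition 1 (dynamical stability).** *Given that the first sample is misclassified, $K^{(1)}(x_0,x_0)=\Theta(f^{(1)}(x_0))$, and both $f^{(k)}(x)$ and $K^{(k)}(x,x)$ are $O(f^{(1)}(x_0))$ for all $k$ and $x$.*

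The following is proved in Appendix B.

**Proposition 1.** *For every training sequence with $x_0\ne0$, Condition 1 holds if and only if*

$$
\max_l u_l\ge-\tfrac12\qquad\text{and}\qquad u_i+u_j\le0\quad\text{for all } i\ne j. \tag{3}
$$

For equal exponents, (3) is the band $q_\sigma+\tilde q\in[-1/2,0]$ of [1], which is therefore also sufficient. In general, (3) allows any one exponent to be arbitrarily large if the others compensate for it.

## 3 Describing the limit models

### 3.1 Kernel, rich and overwritten limits

Fix a scaling that satisfies (3), and set

$$
u=\max_l u_l,\qquad \beta=\gamma+u,\qquad A=\{l:|u_l|=|u|\}.
$$

We call $A$ the set of *active* layers. We now define the limit $\tilde f$ of $d^{-\beta}f$.

Appendix A constructs bounded operators $G_0,\dots,G_H$ that play the role of the initial weights at infinite width, where hidden vectors become random variables. Running (1) with these operators defines

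$$
T_l(x,x')=\langle z_l(x),z_l(x')\rangle\langle\delta_{l+1}(x),\delta_{l+1}(x')\rangle
$$

and a centered Gaussian process $N$ with covariance $\langle z_H(x),z_H(x')\rangle$. Let

$$
\chi_e(y,t)=\begin{cases}y/2,&e<0,\\ y/(1+\exp(yt)),&e=0,\\ y\,\mathbf 1[yt<0],&e>0.\end{cases}
$$

Every model starts with $\chi^{(k)}=\chi_{\gamma-1/2}(y_k,N(x_k))$, up to and including the first step $k_0$ at which this value is non-zero. For $k\le k_0$ we put $\tilde f^{(k)}=N$ if $u=-1/2$, and $\tilde f^{(k)}=0$ otherwise. For $k>k_0$ we put $\chi^{(k)}=\chi_\beta(y_k,\tilde f^{(k)}(x_k))$. The logits evolve in one of three ways.

**Kernel models ($u<0$).** Here $\tilde f^{(k+1)}(x)=\tilde f^{(k)}(x)+\chi^{(k)}\sum_{l\in A}\eta_l^{(k)}T_l(x,x_k)$.

**Rich models ($u=0$).** Here $\tilde f^{(k)}$ is the output of (1), with $W_l^{(0)}=G_l$ and

$$
W_l^{(k+1)}=W_l^{(k)}+\mathbf 1[l\in A]\,\eta_l^{(k)}\chi^{(k)}\,\delta^{(k)}_{l+1}(x_k)\otimes z^{(k)}_l(x_k).\tag{4}
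$$

**Overwritten models ($u>0$).** By (3), a unique index $m$ has $u_m=u$. We again start from $W_l=G_l$. Step $k_0$ *replaces* $W_m$ by the rank-one term in (4), leaves the other weights unchanged, and replaces $\phi$ by $\bar\phi$ in all layers $l>m$. Later steps follow (4).

### 3.2 Convergence and the number of limit models

Call $\phi$ a *Gaussian smoothing* if $\phi(t)=\mathbb E\,\varphi(t+\sigma\xi)$ for a Lipschitz $\varphi$, some $\sigma>0$ and $\xi\sim\mathcal N(0,1)$. Smoothing any of our activations in this way, however slightly, preserves the assumptions of Section 2.

**Proposition 2.** *Let (3) hold. For overwritten models with $m=1<H$ and $0\in A$, assume also that $\phi$ is a Gaussian smoothing. Then for all labels and Lebesgue-almost all prefactors, training inputs and test inputs:*

1. *Any finite family of the variables $d^{-\beta}f^{(k)}(x)$ converges jointly in distribution to the corresponding $\tilde f^{(k)}(x)$.*
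2. *Almost surely $\tilde f^{(k)}(x)\ne0$ for all $k>k_0$, and every step with $\chi^{(k)}\ne0$ changes $\tilde f(x)$. For $k>k_0$, the limit of $d^{-\beta}K^{(k)}(x,x)$ is positive.*

Thus the predicted labels converge in distribution, and logits and kernels remain of exactly the same order at all steps after $k_0$. The proof occupies Appendices C and D.

We call two limit models *equal* if their logits have the same laws for almost every training sequence and test input.

**Proposition 3.** *The scalings satisfying (3) have exactly $(5H+31)2^H-23$ distinct limit models.*

This is proved in Appendix E. Restricting to $H=1$ and $u_0=u_1$ leaves the 13 cases of [1].

### 3.3 Examples

The NTK scaling has $\gamma=1/2$ and all $u_l=-1/2$. The maximal-update scaling of [5] has $\gamma=0$ and all $u_l=0$.

Standard initialization with a global learning rate $d^p$ gives $\gamma=1/2$, $u_0=p-1/2$ and $u_l=p+1/2$ for $l\ge1$. By (3), it is stable for $-1\le p\le-1/2$ when $H\ge2$, and for $-1\le p\le0$ when $H=1$. These thresholds agree with [8].

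Now take $m<H$, $u_m=u>0$, and $\gamma=u_l=-u$ for $l\ne m$. Every layer is active and the logits are of order one, although the activations above layer $m$ are of order $d^u$. Appendix E shows that this limit differs from every kernel model and every rich model.

For $H=1$, $m=0$ and leaky ReLU, this limit is itself a finite network. After step $k_0$, a neuron with initial weights $(a,w)$ has weights

$$
|a|\,\big(\varepsilon,\ \varepsilon\alpha\,\eta_0^{(k_0)}\chi^{(k_0)}x_{k_0}\big),\qquad \varepsilon=\operatorname{sign}a,\quad \alpha=\phi'(w\cdot x_{k_0}).
$$

The pair $(\varepsilon,\alpha)$ is uniform on four values and independent of $|a|$. The update (4) commutes with multiplying a neuron by a positive number, and $\mathbb Ea^2=1$. From then on, the limit is exactly SGD on a net of width four.

## 4 Related work

The question, the stability notion and the three forms of the limit loss gradient come from [1], which builds on the shallow scalings of [2]. The analysis in [1] feeds independent samples to the two layers, whereas (2) uses a shared sample.

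The closest general classification is that of Yang and Hu [5], extended to adaptive optimizers in [7]. In our coordinates, their stable nontrivial parametrizations have $\beta=0$ and no overwritten layer other than the output. Haas et al. [8] identified a regime of diverging logits and bounded activations, and showed that features evolve at its edge. They call training catastrophically unstable when logits and activations both diverge. Overwritten models with $m<H$ and $\beta>0$ meet that definition, yet have a non-degenerate limit.

The idea that a large first step can erase initial weights appears in Hajjar, Chizat and Giraud [9]. There the learning-rate exponents change after the first step, while ours are fixed. Growing internal features with bounded outputs also occur in low-rank fine-tuning [11], and condensation of neurons under small initialization is studied in [12].

Our main external tool is Yang's Master Theorem [6], which we use in an operator form in the spirit of [7]. Chen et al. [10] proved linear independence of features in the maximal-update limit by propagating non-degenerate Gaussian components through the passes. Appendix C uses the same idea and adds an analyticity argument to exclude zero logits.

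## 5 Conclusions

Dynamical stability of a deep classifier is described by the inequalities (3), and the stable scalings produce a finite, explicit list of limit models. Bounded activations are not needed for stable learning.

The results have the following limits. The number of steps is fixed. Proposition 2 covers a constant schedule after an arbitrarily small perturbation with a density, but not every individual schedule, and one family of models needs a smoothed activation. Condition 1 fixes the transient at one step. The remark ending Appendix B shows that a longer transient does not help if $H=1$ or $\gamma\ge0$. We leave this open for deep nets with $\gamma<0$.

## A Formal setting for Section 3

For $1\le l\le H$, take a probability space generated by two independent, separable, infinite-dimensional spaces $\mathcal F_l,\mathcal B_l$ of centered jointly Gaussian variables. Let $\mathcal H_l$ be its $L^2$ space, and put $\mathcal H_0=\mathbb R^{d_x}$ and $\mathcal H_{H+1}=\mathbb R$. Choose linear isometries $U_l:\mathcal H_l\to\mathcal F_{l+1}$ for $l<H$ and $V_l:\mathcal H_{l+1}\to\mathcal B_l$ for $l\ge1$. With $U_H=0$ and $V_0=0$, define

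$$
G_l=U_l+V_l^*:\mathcal H_l\to\mathcal H_{l+1}.
$$

Since orthogonal jointly Gaussian variables are independent, we have the following rule.

**(R)** If $D$ is finite-dimensional and $z$ is measurable with respect to $\mathcal F_l$ and $V_lD$, then $V_l^*z\in D$. Likewise, if $Z$ is finite-dimensional and $\delta$ is measurable with respect to $\mathcal B_{l+1}$ and $U_lZ$, then $U_l^*\delta\in Z$.

A *program* is a fixed finite list of vectors built from $a$ and the columns of $W_0^{(0)}$. Each step applies a hidden initial matrix, its transpose, or a polynomially bounded coordinatewise function of vectors in one layer.

**Master Theorem** ([6, Theorem 2.10 and Remark 2.12]). *For vectors $v^1,\dots,v^j$ in one layer of a program and polynomially bounded measurable $\Gamma$,*

$$
d^{-1}\sum_r\Gamma(v_r^1,\dots,v_r^j)\to\mathbb E\,\Gamma(v^1_\infty,\dots,v^j_\infty)\quad\text{almost surely},
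$$

*where $v^i_\infty$ is obtained by running the program with the operators $G_l$.*

In the notation of [6], $U_lz$ is the term ZHat. By Gaussian integration by parts, $V_l^*z$ is the term ZDot.

We need a version that tolerates errors. A *computation* is a finite list of operations of the following kinds:

- (i) applying an initial weight operator or its adjoint;
- (ii) taking a sum, a scalar multiple, an inner product, or a fixed function of scalars;
- (iii) $h\mapsto\phi(\lambda h)/\lambda$;
- (iv) $(h,g)\mapsto\phi'(\lambda h)g$.

Each $\lambda$ is either $1$ or a positive power of $d$. The limit version uses $G_l$, $\psi(h)$ and $\psi'(h)g$, where $\psi=\phi$ if $\lambda=1$ and $\psi=\bar\phi$ otherwise.

**Lemma 1.** *Suppose that in the limit version every scalar function is continuous at its argument, and that in (iv) $\psi'$ is almost surely continuous at $h$. For each $\epsilon>0$ there is $r>0$ such that the following holds with probability tending to one. Every width-$d$ run whose inputs and operations have errors at most $r$ produces scalars within $\epsilon$ of their limit values.*

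*Proof.* Freeze the scalars at their limit values and use $\psi$ in (iii) and (iv). This gives a program, whose vectors we mark with bars. Its inner products converge to the frozen values. It suffices to check, for each operation, that arguments close to the barred ones give a result close to the barred one.

For (i), the initial operator norms are at most $3$ with probability tending to one. Case (ii) is immediate. For (iii), the maps are uniformly Lipschitz, and $|\phi(\lambda t)/\lambda-\psi(t)|\le o(1)(1+|t|)$.

For (iv), let $\|h-\bar h\|,\|g-\bar g\|\le r$. Replacing $g$ by $\bar g$ costs at most $\alpha_+r$. Choose a compact set $C$ of continuity points of $\psi'$ that contains the limit of $\bar h$ with probability greater than $1-\epsilon'$. Outside a fraction $\epsilon'+r$ of the coordinates, $\bar h\in C$ and $|h-\bar h|\le\sqrt r$. There $\phi'(\lambda h)-\psi'(\bar h)$ is uniformly small for small $r$ and large $d$. The empirical fourth moment of $\bar g$ converges, so the other coordinates contribute $O((\epsilon'+r)^{1/4})$ by Cauchy–Schwarz. ∎

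**Lemma 2.** *Run (1) with the weights $G_l$ on non-collinear $x,x'$. For $1\le l\le H$, the pair $(h_l(x),h_l(x'))$ is a non-degenerate Gaussian pair in $\mathcal F_l$, $g_l(x)$ is a non-zero element of $\mathcal B_l$, and*

$$
\langle\delta_l(x),\delta_l(x')\rangle=\prod_{j=l}^H\mathbb E\,\phi'(h_j(x))\phi'(h_j(x'))>0.\tag{5}
$$

*The output is $0$. For $0\le l\le H$, the quantities $\|z_l(x)\|^2$ and $\langle z_l(x),z_l(x')\rangle$ are analytic in $x\notin\mathbb Rx'$ and non-zero almost everywhere.*

*Proof.* By (R), the terms $V_l^*z_l$ vanish. A non-degenerate Gaussian pair has a positive density, so its images under $\phi$ are linearly independent, and the next pair is again non-degenerate.

Going backward, $g_{l+1}$ is centered and independent of $\mathcal F_{l+1}$. Hence $U_l^*\delta_{l+1}=0$ and $g_l=V_l\delta_{l+1}$, which gives (5).

Gaussian expectations of polynomially bounded functions are analytic in a positive definite covariance. The set $\mathbb R^{d_x}\setminus\mathbb Rx'$ is connected, and both quantities are positive near $x'$. ∎

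Conditioning on the hidden layers now shows that $\sqrt d\,F^{(0)}\to N$ in finite-dimensional distributions.

## B Proof of Proposition 1

We first show that nothing cancels in the first step, however many layers it overwrites.

**Lemma 3.** *Let $h_l,z_l,g_l,\delta_l$ be the passes at $x_0\ne0$ with weights $G_l$. Take $s\ne0$, $e_l\in\{0,1\}$ and $t_l\ge0$, with $e_l+t_l>0$ for all $l$ and $t_l>0$ for some $l$. Consider the weights*

$$
e_lG_l+st_l\,\delta_{l+1}\otimes z_l,
$$

*with activation $\psi_l=\bar\phi$ if $e_j=0$ for some $j<l$, and $\psi_l=\phi$ otherwise. Mark their passes at $x_0$ with hats. Then every hidden $\hat h_l$ has a density, all $\hat z_l$ and $\hat\delta_l$ are non-zero, and $s\hat F>0$.*

*Proof.* We show by induction that $\langle z_l,\hat z_l\rangle>0$, which is clear for $l=0$, and that for $1\le l\le H$

$$
\hat h_l=\xi_l+s\kappa_l\,\phi'(h_l)g_l,\qquad \xi_l\in\mathcal F_l,\quad\langle\xi_l,h_l\rangle\ge0,\quad\kappa_l\ge0,\quad(\xi_l,\kappa_l)\ne0 .
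$$

Gaussian integration by parts gives

$$
\xi_{l+1}=e_lU_l\hat z_l,\qquad
\kappa_{l+1}=e_l\kappa_l\,\mathbb E[\phi'(h_l)\psi_l'(\hat h_l)]+t_l\langle z_l,\hat z_l\rangle,
$$

where the first term of $\kappa_1$ is absent. So the claims for $l$ give the representation for $l+1$.

The representation shows that $\hat h_l$ is centered and has a positive density. Since the activations are not affine, Jensen's inequality gives $\mathbb E\hat z_l>0$, and likewise $\mathbb Ez_l>0$. Write $\xi_l=bh_l+\xi^\perp$ with $b\ge0$ and $\xi^\perp$ independent of $h_l$. Then

$$
\mathbb E[\hat z_l\mid h_l=t]=\mathbb E\,\psi_l\big(bt+\xi^\perp+s\kappa_l\phi'(t)g_l\big).
$$

This is non-decreasing in $t$, because $\psi_l$ is increasing and convex while $\phi'$ is positive and non-decreasing. Chebyshev's association inequality gives $\langle z_l,\hat z_l\rangle\ge\mathbb Ez_l\,\mathbb E\hat z_l>0$, closing the induction. The same recursion gives $\hat F=s\kappa_{H+1}$, and $\kappa_{l+1}>0$ from the first $l$ with $t_l>0$ onward.

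Let $i$ be the least index with $e_i=0$, or $i=H+1$ if there is none. For $i\le l\le H$, the part of the net that follows $\hat z_l$ is positively homogeneous. Euler's identity gives $\langle\hat g_l,\hat z_l\rangle=\hat F\ne0$, so $\hat\delta_l\ne0$. For $1\le l<i$, rule (R) gives

$$
\hat g_l=V_l\hat\delta_{l+1}+b_0z_l+b_1\hat z_l
$$

with scalars $b_0,b_1$. Condition on $\mathcal F_l$. By downward induction the first term is a non-zero Gaussian in $\mathcal B_l$. The second is constant, and the third is either constant or a non-affine function of $g_l$. The sum therefore cannot vanish. ∎

*Upper bounds.* Let $u_l^+=\max(u_l,0)$ and $S=\sum_lu_l^+$. We have $|\chi^{(k)}|\le1$ and

$$
\|z_l\|\le C\prod_{j<l}(1+\|W_j\|),\qquad \|\delta_{l+1}\|\le C\prod_{j>l}\|W_j\| .
$$

If $u_i+u_j\le0$ for all $i\ne j$, induction on $k$ gives

$$
\|W_l^{(k)}\|=O(d^{u_l^+}),\qquad \|W_l^{(k+1)}-W_l^{(k)}\|=|\chi^{(k)}|\,O(d^{\,u_l+S-u_l^+}).\tag{6}
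$$

Hence $K^{(k)}=O(d^{\gamma+u})$, and $F^{(k)}=O(d^u)$ if $u\ge0$. If $u<0$, then $F^{(k)}=F^{(0)}+O(d^u)$, because $F$ is Lipschitz on bounded sets of weights. Under (3), all logits and kernels are therefore $O(d^{\gamma+u})$. It remains to find their exact orders at step one.

*The case $u<0$.* Integrate the derivative of $F(x)$ along the segment from $W^{(k)}$ to $W^{(k+1)}$. The chain rule holds almost everywhere on the segment, since a Lipschitz function has zero derivative almost everywhere on its zero set. All these weights are within $o(1)$ of the initial ones. For $x,x_k\ne0$, Lemma 1 then gives

$$
F^{(k+1)}(x)-F^{(k)}(x)=d^u\chi^{(k)}\Big(\sum_{l\in A}\eta_l^{(k)}T_l(x,x_k)+o(1)\Big),\tag{7}
$$

and also $K^{(1)}(x_0,x_0)=\Theta(d^{\gamma+u})$.

On a mistake, $|\chi^{(0)}|\in[1/2,1]$. Thus $F^{(1)}(x_0)=\Theta(d^{\max(u,-1/2)})$. For $u=-1/2$ this uses the fact that $t+c\,\chi_\beta(y_0,t)$, with $c$ constant, vanishes for at most countably many $t$. So Condition 1 holds exactly when $u\ge-1/2$.

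*The case $u\ge0$.* Divide $W_l^{(1)}$ by $d^{u_l^+}$, and divide $h_l$ and $z_l$ by $\lambda_l=d^{\sum_{j<l}u_j^+}$. The limit of the resulting computation is that of Lemma 3, with $s=\chi^{(0)}$, $e_l=\mathbf 1[u_l\le0]$ and $t_l=\eta_l^{(0)}\mathbf 1[u_l\ge0]$. Lemma 1 and compactness of $\{1/2\le|s|\le1\}$ give

$$
f^{(1)}(x_0)=\Theta(d^{\gamma+S}),\qquad
K^{(1)}(x_0,x_0)=\Theta\Big(\max_l d^{\,\gamma+u_l+2(S-u_l^+)}\Big)=\Theta\big(d^{\,\gamma+2S-\min_l|u_l|}\big).
$$

The orders agree exactly when $S=\min_l|u_l|$. This always holds for $u=0$. For $u>0$ we have $S\ge u\ge\min_l|u_l|$, and equality means that one exponent equals $u$ and all others are at most $-u$. That is (3). ∎

**Remark (longer transients).** If $u<-1/2$, the imbalance persists at every step by (6). If $H=1$, then $\|\delta_1\|\ge\alpha_-\|W_1\|$, and the AM–GM inequality gives

$$
K^{(k)}(x,x)\ge2\alpha_-|x|\sqrt{\eta_0^{(k)}\eta_1^{(k)}}\;d^{(u_0+u_1)/2}\,|f^{(k)}(x)|
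$$

at every step, which excludes $u_0+u_1>0$. If $\gamma\ge0$ and some $u_i+u_j>0$, then $f^{(1)}$ diverges near $x_0$ with sign $y_0$. Nearby samples with that label have exponentially small $\chi$, so they preserve the imbalance for any prescribed number of steps.

## C Limit trajectories are non-degenerate

**Lemma 4.** *Let $(Y_0,Y)\in\mathbb R\times\mathbb R^J$ be sub-Gaussian, let $P$ be a random variable bounded between positive constants, and let $\xi\sim\mathcal N(0,1)$ be independent of them. For polynomially bounded $\Gamma$ and $i\in\{0,1\}$, the function*

$$
(b,\sigma)\mapsto\mathbb E\big[Y_0\,\xi^i\,\Gamma(b\cdot Y+\sigma P\xi)\big]
$$

*is real analytic on $\{\sigma\ne0\}$.*

*Proof.* With $r=(t-b\cdot Y)/(\sigma P)$, the function equals

$$
\mathbb E\int Y_0\,\Gamma(t)\,\frac{r^ie^{-r^2/2}}{\sqrt{2\pi}\,|\sigma|P}\,dt .
$$

Locally $|\sigma|=\pm\sigma$. For complex parameters within $\epsilon$ of a real point at which $r=r_0$, we have $|r-r_0|\le C\epsilon(|r_0|+|Y|)$. Hence $\operatorname{Re}r^2\ge r_0^2/4-C'\epsilon^2|Y|^2$ for small $\epsilon$. The integrand is thus holomorphic and has an integrable majorant. ∎

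We say that $h_l$ *avoids the kink* if the derivative of its activation $\psi_l$ is almost surely continuous at $h_l$.

**Lemma 5.** *Under the assumptions of Proposition 2, for almost all training inputs, prefactors and $x$, the following hold almost surely for all $k>k_0$:*

- *$\tilde f^{(k)}(x)\ne0$, and $\tilde f^{(k)}(x)\ne\tilde f^{(k-1)}(x)$ if $\chi^{(k-1)}\ne0$;*
- *in the passes at $x$, every hidden $h_l$ avoids the kink, and $z_l,\delta_{l+1}\ne0$ for $l\in A$.*

*For kernel models the passes are the initial ones. By Fubini's theorem, the statements also hold for $x=x_k$.*

*Proof.* Call a step *effective* if its $\chi$ is non-zero. In a kernel model, $T_l\ne0$ almost everywhere by Lemma 2. After an effective step, the logit is therefore a non-constant affine function of that step's prefactors, and the lemma follows. The same applies whenever $A=\{H\}$, since the logits then follow the kernel equation.

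In the remaining models, $N$ enters only through $k_0$ and $\chi^{(k_0)}$, which we fix. We argue by induction over effective steps, using Fubini's theorem at each one.

*Notation.* Split the hidden layers into *blocks*. A rich model has the single block $\{1,\dots,H\}$. An overwritten model has the blocks $\{1,\dots,m\}$ and $\{m+1,\dots,H\}$, one of which may be empty.

Consider an effective step with error $\chi$ and prefactors $\eta_l$. Primes mark its input, its passes and the weights before the update. Let $Z_l$ and $D_l$ be the spans of $z_l$ and $\delta_l$ over the effective steps up to and including this one, with $Z_0=\mathbb R^{d_x}$. Put

$$
\mathcal X_l=Z_l+V_lD_{l+1},
$$

and let $\mathcal A_l$ be the $\sigma$-field generated by $U_{l-1}Z_{l-1}$ and $V_lD_{l+1}$. By (R), all variables of layer $l$ from these steps are $\mathcal A_l$-measurable. They grow at most linearly in finitely many Gaussians, so they are sub-Gaussian.

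The induction hypothesis, true at $k_0$ by Lemma 2, is:

- **(I1)** Every $h'_l$ avoids the kink, $z'_l\ne0$ and $\delta'_l\ne0$. Moreover, $g'_H\ne0$ almost surely.
- **(I2)** If $l$ and $l+1$ lie in one block, then $\delta'_{l+1}$ is not in the span of its values at earlier effective steps.

*Step 1: the forward pass.* After the update, for $l<H$,

$$
h_{l+1}=W'_lz_l+\tau_l\delta'_{l+1},\qquad \tau_l=\mathbf 1[l\in A]\,\eta_l\chi c_l,\qquad c_l=\langle z'_l,z_l\rangle .
$$

At the overwriting step we read this with $A=\{m\}$, $W'_m=0$ and the new activations.

We treat the $\tau_l$ with $l\in A\setminus\{H\}$ as free non-zero parameters. Let $x$ range over the complement $\mathcal O$ of the lines spanned by the training inputs used so far. Since $d_x\ge3$, the set $\mathcal O$ is connected.

We claim that, outside case (e) below, $\langle z_l,X\rangle$ is analytic in $(x,\tau)$ for each $X\in\mathcal X_l$. If $l$ is not the top of its block, we also claim that $\|z_l\|^2$ is analytic and that $z_l\notin Z_l$. We proceed upward in $l$.

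(a) *Layer $l$ is not the bottom of its block.* Let $\Pi$ project onto $Z_{l-1}$. By (R),

$$
h_l=U_{l-1}(z_{l-1}-\Pi z_{l-1})+\sum_j\langle z_{l-1},X_j\rangle Y_j+\tau_{l-1}\delta'_l ,
$$

with fixed $X_j\in\mathcal X_{l-1}$ and fixed $\mathcal A_l$-measurable sub-Gaussian $Y_j$. The first term is a Gaussian independent of $\mathcal A_l$, and its variance is positive and analytic. Lemma 4 gives analyticity. Also, $z_l$ is not $\mathcal A_l$-measurable, so $z_l\notin Z_l$.

(b) *Layer $l$ is the bottom of a block with at least two layers, and $l-1\in A$.* By (I2), $\delta'_{l+1}$ has a non-zero component orthogonal to its earlier values. Let $\zeta$ be the normalized image of this component under $V_l$. Then $\delta'_l=Y+\sigma P\zeta$ with $\sigma>0$ and $P\in[\alpha_-,\alpha_+]$. Here $\zeta$ is independent of $Y$, $P$, $Z_l$ and the range of $W'_{l-1}$. Each $X\in\mathcal X_l$ is a multiple of $\zeta$ plus a variable that may be added to this list. Since $\tau_{l-1}\ne0$, Lemma 4 applies. Moreover, $z_l$ depends on $\zeta$, so $z_l\notin Z_l$.

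(c) *$l=1$ and $0\notin A$.* Then $z_1=\phi(G_0x)$ is orthogonal to $\mathcal B_1$, and Lemma 2 gives analyticity. If $z_1\in Z_1$, then $\phi(w\cdot x)=\sum_tb_t\phi(w\cdot x_t)$ for all $w$. We use the classical differencing argument for ridge functions. For each $t$, take a finite difference in a direction orthogonal to $x_t$ but not to $x$. This annihilates the right side and forces $\phi$ to be a polynomial, which it is not.

(d) *$l=1=m<H$ and $0\in A$.* Here $h_1=W'_0x+\tau_0\delta'_1$, and Lemma 4 applies because $\phi$ is a Gaussian smoothing.

(e) *Layer $l=H$ forms a block by itself, and $H-1\in A$.* We claim no analyticity here.

These cases are exhaustive. In (a)–(c), $h_l$ has a density, and in (d) there is no kink. In (e), $\delta'_H\ne0$ almost surely. Hence the events $\{h_H=0\}$ are almost surely disjoint for different $\tau_{H-1}$, and all but countably many of them are null. So every $h_l$ avoids the kink for almost all $(x,\tau)$.

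*Step 2: returning from $\tau$ to $\eta$.* At the overwriting step, $c_m\ne0$ almost everywhere by Lemma 2. At any other step, each $c_l$ with $l<H$ is analytic on the product of $\mathcal O$ with each open orthant. It tends to $\|z'_l\|^2>0$ as $(x,\tau)\to(x',0)$, so it is non-zero almost everywhere. Since $c_l$ depends only on $x$ and $\tau_0,\dots,\tau_{l-1}$, the substitution $\tau_l=\eta_l\chi c_l$ is triangular. Null sets in $(x,\tau)$ therefore have null preimages in $(x,\eta)$.

*Step 3: the logit.* At the overwriting step, $h_{m+1}$ is a non-zero multiple of $\delta'_{m+1}$, so $F\ne0$ by Lemma 3. The previous logit is $0$. At any other step,

$$
F=\Phi(x,\tau)+\mathbf 1[H\in A]\,\eta_H\chi\langle z'_H,z_H\rangle,\qquad \Phi=\langle g'_H,z_H\rangle .
$$

We claim that for almost every $x$, all level sets of $\Phi(x,\cdot)$ are null.

In case (e),

$$
\Phi=\mathbb E\big[g'_H\,\psi_H\big(W'_{H-1}z_{H-1}+\tau_{H-1}\psi_H'(h'_H)g'_H\big)\big]
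$$

is strictly increasing in $\tau_{H-1}$, which suffices.

Otherwise $\Phi$ is analytic, since $g'_H\in\mathcal X_H$. By (I1), each activation is Gâteaux differentiable at $h'_l$ as a map of $L^2$. It is also Lipschitz, so the chain rule applies. The derivative of $\Phi(x',\cdot)$ at $0$ in direction $\tau$ is then $\sum_l\tau_l\|\delta'_{l+1}\|^2$, a non-zero linear form. Thus $\Phi(x',\cdot)$ is non-constant on every orthant. By continuity in $x$, $\nabla_\tau\Phi$ does not vanish identically on any component of the domain. It is therefore non-zero almost everywhere, and the claim follows.

So $\Phi$ differs almost everywhere both from $0$ and from the previous logit at $x$. Since $F$ is affine in $\eta_H$ with constant term $\Phi$, the same holds for $F$.

*Step 4: the backward pass.* We verify (I1) and (I2) for the passes at a generic $x$. In cases (a)–(c), $z_l\ne0$ because $h_l$ has a density. In cases (d) and (e), this follows from $F\ne0$.

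If $W_H$ has just been overwritten, $g_H$ is a non-zero multiple of $\phi(h'_H)$, which is almost surely non-zero. Otherwise $g_H=g'_H+\mathbf 1[H\in A]\eta_H\chi z'_H$. By disjointness of the zero sets, this is almost surely non-zero for all but countably many $\eta_H$.

Let $t$ be the top of a block. Then $g_t$ is $\mathcal A_t$-measurable and non-zero. For $t=m<H$, this follows from $g_m\in Z_m$ and Euler's identity $\langle g_m,z_m\rangle=F$. Hence $\delta_t\ne0$.

If the block has at least two layers, then $t$ falls under case (a). Since $\psi_t'$ is non-constant, $\delta_t$ is not $\mathcal A_t$-measurable, so $\delta_t\notin D_t$. Whenever $\delta_{l+1}\notin D_{l+1}$ inside a block, $g_l$ contains a non-zero Gaussian summand independent of $\mathcal F_l$ and $\mathcal A_l$. By (R), these two determine $h_l$ and the rest of $g_l$. Hence $\delta_l\notin D_l$. Descending through the block proves (I1) and (I2). ∎

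## D Proof of Proposition 2

Let $\omega_d$ collect the values of $\sqrt d\,F^{(0)}$ at the finitely many training and test inputs. It converges in law to the corresponding values of $N$. Fix a value $w$ of this limit whose entries are non-zero and for which Lemma 5 holds. Such values have full probability.

We claim that for every $\epsilon>0$ there is $r>0$ such that

$$
\mathbb P\big(|\omega_d-w|<r,\ \text{and some normalized logit differs by more than }\epsilon\text{ from its limit value at }w\big)\to0 .\tag{8}
$$

Steps before $k_0$ occur only if $\gamma>1/2$. Their $\chi^{(k)}$ is smaller than every power of $d$. By (6), they change the weights and $\sqrt d\,F$ only by $o(1)$. Since $f^{(0)}=d^{\gamma-1/2}\omega_d$, the error $\chi^{(k_0)}$ is close to its limit value.

At later steps $\tilde f^{(k)}(x_k)\ne0$. In a neighborhood of this value, $y/(1+e^{yd^\beta t})$ converges uniformly to the continuous function $\chi_\beta(y,t)$. We now treat the three kinds of model.

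If $u<0$, then (8) follows from (7) by induction on $k$.

If $u=0$, inactive weights move by $o(1)$. Training is then a run of the computation (1), (4) with small errors. Lemma 1 applies by Lemmas 2 and 5.

If $u>0$, put $\lambda=d^u$. At step $k_0$, the operator $W_m/\lambda$ becomes its rank-one update up to $o(1)$, while every other weight moves by $O(d^{u_l})=o(1)$. From then on, divide by $\lambda$ the following quantities:

- the operator $W_m$;
- the vectors $h_l$ and $z_l$ for $l>m$;
- the vectors $g_l$ and $\delta_l$ for $l\le m$.

The activations above $m$ become $\phi(\lambda\,\cdot)/\lambda$. The factor $d^{u_l}$ in (2) becomes $1$ for $l=m$ and $d^{u_l+u}$ otherwise, so it tends to $\mathbf 1[l\in A]$. This is a run of the overwritten model with small errors, and Lemma 1 again gives (8).

The limit trajectory is continuous at $w$, because each of its operations is continuous at its argument. Cover a compact set of admissible $w$, of probability at least $1-\epsilon$, by finitely many of the balls in (8). Choose them with null boundaries and so small that the limit trajectory varies by at most $\epsilon$ on each. Convergence in law of $\omega_d$ now gives part 1.

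The same argument applies jointly to $d^{-\beta}K^{(k)}(x,x)$. For $k>k_0$ its limit is $\sum_{l\in A}\eta_l^{(k)}\|z_l\|^2\|\delta_{l+1}\|^2$. Part 2 follows from Lemma 5. ∎

## E The exact number of limit models

A model is specified by its kind, the set $A$, the index $m$ if there is one, whether $u=-1/2$, and the signs of $\gamma-1/2$ and $\beta$. If $u=-1/2$, the last two numbers coincide, which gives three sign patterns. If $u>-1/2$, then $\gamma-1/2<\beta$, which gives five. Every combination in the table is realized by some scaling.

| Kind | Choices of $A$, or of $(m,A)$ | Sign patterns |
|---|---|---|
| kernel | $2^{H+1}-1$ | $3+5$ |
| rich | $2^{H+1}-1$ | $5$ |
| overwritten | $(H+1)2^H$ | $5$ |

For $A=\{H\}$ and $u>-1/2$, all three kinds give the same equation for $\tilde f$. Removing these ten duplicates leaves

$$
13(2^{H+1}-1)+5(H+1)2^H-10=(5H+31)2^H-23
$$

models. We show that they are distinct by recovering each specification from the laws of the logits.

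For fixed earlier data, $\tilde f^{(k+1)}(x)$ is continuous in probability in $(x,\eta^{(k)})$. We may therefore take $x=x_k$ and set all prefactors of step $k$ to zero except $\eta_l^{(k)}=\eta$. Dividing the increment by $\eta$ and letting $\eta\downarrow0$ recovers the law of a response $R_l^{(k)}$.

*The active set and the signs.*

- We have $\tilde f^{(0)}\ne0$ exactly when $u=-1/2$.
- The response $R_l^{(0)}$ is $\chi^{(0)}$ times a constant. By Lemmas 2 and 3, the constant is non-zero exactly for $l\in A$ in kernel and rich models, and exactly for $l=m$ in overwritten models.
- A non-zero $R_l^{(0)}$ is deterministic, atomless or two-valued according as $\gamma-1/2$ is negative, zero or positive.
- The response $R_l^{(1)}$ vanishes for $l\notin A$. For $l\in A$, on $\{\chi^{(0)}\ne0\}$, it equals $\chi^{(1)}\|z_l\|^2\|\delta_{l+1}\|^2$. By Lemma 5 this is non-zero for at least one label $y_1$, so we recover $A$.
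- The sign of $\beta$ is now known unless $\gamma<1/2$ and $u>-1/2$. In that case $t=\tilde f^{(1)}(x_1)$ is deterministic and non-zero. The ratio of $|R_l^{(1)}|$ for the two labels is $1$ if $\beta<0$, is $e^{-t}$ if $\beta=0$, and is $0$ or $\infty$ if $\beta>0$.

*The kind.* Comparing $A$ with $\{l:R_l^{(0)}\not\equiv0\}$ identifies the overwritten models with $|A|\ge2$, together with $m$. It remains to separate kernel from rich models when $A\ne\{H\}$, and all three kinds when $A=\{l\}$ with $l<H$.

Choose $l\in A$ with $l<H$. Take $y_0=1$, let $\eta_l^{(0)}=\eta$ be the only non-zero prefactor of step $0$, and suppose that $c=\langle z_l(x),z_l(x_0)\rangle>0$. Put $Q(x,x_0)=\langle\delta_{l+1}(x),\delta_{l+1}(x_0)\rangle$.

In the kernel model, $\tilde f^{(1)}(x)/\eta=\chi^{(0)}c\,Q(x,x_0)$. In the model that overwrites layer $l$, homogeneity gives $\tilde f^{(1)}(x)/\eta=\chi^{(0)}c\,Q_\infty(x_0)$, where $Q_\infty$ does not depend on $x$. In the rich model, this ratio tends to the first expression as $\eta\to0$ and to the second as $\eta\to\infty$.

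If two of these models were equal, then $Q(x,x_0)$ would not depend on $x$ while $c>0$. By continuity and symmetry,

$$
Q(x,x_0)=Q(x_0,x_0)=Q(x,x)
$$

for nearby non-collinear $x$ and $x_0$. However, each factor in (5) satisfies the Cauchy–Schwarz inequality strictly, because the Gaussian pair has a positive density and $\phi'$ is non-constant. Hence $Q(x,x_0)^2<Q(x,x)\,Q(x_0,x_0)$, a contradiction. This proves Proposition 3. ∎
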